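\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Ent}{\mathcal{H}}
\renewcommand{\vec}{\bm}

\title{Isolation as Coordinate Selection:\\
A Simple Proof of the Causal Information Splitting Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Causal information splitting builds a feature from a proxy that mixes stable and unstable information. Its main theorem says that this feature never makes the label more sensitive to the environment, and gives a condition under which it improves prediction. We give a simple proof that never computes a sensitivity. The feature selects some coordinates of the proxy, observing them can only degrade the channel from label to environment, and concavity does the rest. We make explicit two conventions of the original argument: the label and the good proxy retain the values transmitted to them, and the feature is extended consistently outside its support. Counterexamples show that the theorem is false without these conventions.
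\end{abstract}

\section{Introduction}
A feature that helps to predict a label $Y$ in one environment can be misleading in another. The choice of features is especially delicate when the causes and effects of $Y$ are hidden, because one measurement may reflect several of them at once.

\paragraph{Splitting a Proxy}
\citet{mazaheri2023} address this with \textbf{causal information splitting (CIS)}. Given a good proxy $V_G$ and an ambiguous proxy $V_A$, they keep the part $\vec F$ of $V_A$ that is informative about $V_G$ within each label class. Their main result, Theorem~2,\footnote{Numbered references to their paper follow the arXiv version.} makes two claims. The \emph{robustness} claim is that $\I(M:Y\mid V_G,\vec F)\le \I(M:Y\mid V_G)$ for every shifting mechanism $M$. The \emph{relevance} claim is a sufficient condition for $\vec F$ to add information about $Y$.

Their proof combines an entropy formula for good mechanisms (their Lemma~7), an interaction-information bound for bad mechanisms (Lemma~8), and a minimality argument by contradiction (Lemma~9). It is written for mechanisms that are parents of hidden variables, although the model also allows mechanisms that are children.

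\paragraph{Contributions}
We first identify $\vec F$: it is a sublist of the good components of $V_A$. Bad mechanisms are then independent of every other variable in the claim. Good mechanisms, in every orientation, are handled by one application of data processing and concavity. We need neither a formula for the sensitivity nor interaction information, and we use no lemma of the original paper.

One qualification is necessary. Read literally, with arbitrary structural functions, the robustness claim is \emph{false}. The original calculations take for granted that a transmitted value can be recovered from the vertex receiving it. We state this as a hypothesis on two vertices, $Y$ and $V_G$, and show that it cannot be dropped at either. We also fix the values of the isolation functions where their definition leaves them free, since a careless choice again falsifies the claim. With these repairs we prove both claims, for any number of hidden variables and all transmission probabilities.

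\section{Related Work}
The closest work is \citet{mazaheri2023}, which supplies the model, the definitions and the theorem. We know of no later proof or correction. We keep their division into good and bad mechanisms and their observation that a transmitting proxy blocks a good path. Our proof of the relevance claim is their chain-rule calculation, shortened. Their method was inspired by the node splitting of \citet{subbaswamy2018}.

Conditional mutual information is also used to measure distribution shift by \citet{federici2021}. \citet[Proposition~4.3]{reddy2025} give a related monotonicity statement for informative covariates under hidden confounding, which we do not use.

Our tools are classical. Minimal sufficient statistics go back to \citet{lehmann1950}. Their description as conditional distributions of least entropy is reviewed by \citet[Section~II]{james2017}, and we reprove it in Lemma~\ref{lem:select}(a). Comparing two channels by degradation is an idea of \citet{blackwell1953}.

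\section{Background}
\paragraph{General Notation}
All variables are discrete with finite entropy. We write $\Ent$ for entropy and $\I(A:B\mid C)$ for conditional mutual information, in bits. A lowercase letter after the bar denotes conditioning on one value, always of positive probability. Two variables are \textbf{equivalent} if each is almost surely a function of the other. Equivalent variables are interchangeable in all information quantities.

\paragraph{Channels}
Let $J(p,K)$ be the mutual information between an input with law $p$ and the output of a channel $K$. A channel $K'$ is a \textbf{degradation} of $K$ if it can be simulated by running $K$ and applying a random map to the output, without looking at the input. In particular, a channel that ignores its input is a degradation of every channel. We use two standard facts \citep[Theorems~2.8.1 and~2.7.4]{cover2006}.
\begin{itemize}
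\item \emph{Data processing:} if $K'$ is a degradation of $K$ on the support of $p$, then $J(p,K')\le J(p,K)$.
\item \emph{Concavity:} for fixed $K$, the function $p\mapsto J(p,K)$ is concave.
\end{itemize}

\section{Setting}
We work in the model of \citet{mazaheri2023}. The neighbors of $Y$ in a causal DAG are hidden variables $U_1,\dots,U_n$, no two of them adjacent. Each $U_i$ has a \textbf{mechanism} $M_i$, which is adjacent only to $U_i$. We call $U_i$ and $M_i$ \textbf{bad} if $M_i\to U_i\leftarrow Y$, and \textbf{good} in the other three orientations. The remaining vertices are \textbf{proxies}, which have no children and whose parents are hidden variables. Throughout, $V_G$ is a proxy with only good parents and $V_A$ is a proxy with parents of both kinds.

\subsection{Dropout Functions}
A \textbf{dropout copy} of $A$ with rate $\alpha$ equals $A$ if a coin of bias $\alpha$ succeeds, and equals the null symbol $\phi$ otherwise. Each edge $A\to D$ carries a dropout copy $D^{(A)}$ of $A$ with rate $\alpha_{A,D}\in[0,1]$. A non-root vertex $D$ is a function $\mathcal T_D$ of these inputs.\footnote{The original model also puts an invertible map fixing $\phi$ on each edge. We absorb it into $\mathcal T_D$.} The roots and coins are mutually independent. The symbol $\phi$ is reserved for failed transmission, so a vertex can be null only if it has inputs and all of them are null.

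\paragraph{Separability}
A vertex $D$ is \textbf{separable} if $\mathcal T_D$ is invertible, so that $D$ is equivalent to the list of its inputs. As in the original theorem, $V_A$ is always assumed separable. We write $V_A=(\vec G,\vec B)$, where $\vec G$ lists the inputs $G_i=V_A^{(U_i)}$ from good variables and $\vec B$ lists those from bad variables. The \textbf{branch} of a good $U_i$ is the tuple $(M_i,U_i,V_G^{(U_i)},G_i)$. A missing edge to a proxy counts as an edge of rate $0$.

\paragraph{Independence Properties}
Three properties follow from the construction.
\begin{enumerate}[label=(P\arabic*)]
\item \emph{Every bad mechanism is independent of $(Y,V_G,\vec G)$, and $\vec B\indep (V_G,\vec G)\mid Y$.} Indeed, $(Y,V_G,\vec G)$ is computed without the bad mechanisms or the coins on edges at bad variables, while $\vec B$ is computed from these and $Y$.
\item \emph{If $M_i$ is good, then $M_i\indep (Y,V_G,\vec G)\mid U_i$.} This is $d$-separation: the only neighbor of $M_i$ is $U_i$, which has at most one parent.
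\item \emph{If $Y$ is separable, the good branches are mutually independent given $Y=y$.} The branches of the causes start out independent, and $Y=y$ imposes a separate condition on each. The branches of the effects are generated from $y$ with separate coins.
\end{enumerate}

\section{Causal Information Splitting}
\subsection{Isolation Functions}
\begin{definition}[\citealp{mazaheri2023}]\label{def:iso}
For each label $y$, an \textbf{isolation function} $F_y$ minimizes $\Ent(F_y(V_A)\mid y)$ subject to
\[
\I(F_y(V_A):V_G\mid y)=\I(V_A:V_G\mid y).
\]
The engineered feature is the vector $\vec F=(F_y(V_A))_y$, with one entry for each label.
\end{definition}

This optimization problem can be solved explicitly.

\begin{lemma}[Isolation selects coordinates]\label{lem:select}
Conditionally on $Y=y$:
\begin{enumerate}[(a)]
\item $F_y(V_A)$ is equivalent to the conditional law $\Pr(V_G\in\cdot\mid \vec G,y)$, which is a function of $\vec G$.
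\item If $Y$ and $V_G$ are separable, then $F_y(V_A)$ is equivalent to $(G_i)_{i\in S_y}$ for some set of indices $S_y$.
\end{enumerate}
\end{lemma}

\paragraph{Values Outside the Support}
Definition~\ref{def:iso} does not constrain $F_y$ at values of $V_A$ that are impossible when $Y=y$. Yet $\vec F$ evaluates $F_y$ on data of every label, so these values must be chosen. We use the form given by Lemma~\ref{lem:select} everywhere: $F_y$ is a function of $\vec G$, and in case (b) it is the selection $(G_i)_{i\in S_y}$. Thus $\vec F$ is always a function of $\vec G$, and in case (b) it is equivalent to the sublist indexed by $\bigcup_y S_y$.

\subsection{Context Sensitivity}
The \textbf{context sensitivity} $\I(M:Y\mid\vec X)$ is the information carried by the channel from $Y$ to $M$, averaged over the values of the input features $\vec X$. We compare these channels before and after observing $\vec F$:
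\[
K_v(m\mid y)=\Pr(m\mid y,V_G=v),\qquad
K_{v,f}(m\mid y)=\Pr(m\mid y,V_G=v,\vec F=f).
\]

\begin{lemma}[Selected coordinates degrade the channel]\label{lem:degrade}
Let $Y$ and $V_G$ be separable and let $M$ be good. Then $K_{v,f}$ is a degradation of $K_v$ on the labels that are possible given $(v,f)$.
\end{lemma}

A selected coordinate either reveals the hidden variable, which cuts the channel, or is null, which at most makes a dropout more likely. Data processing and concavity turn this into the CIS guarantee.

\begin{theorem}[The CIS guarantee]\label{thm:main}
Let $\vec X=\{V_G\}$ and $\vec X^+=\{V_G,\vec F\}$.
\begin{enumerate}[(a)]
\item For every bad mechanism $M$, we have $\I(M:Y\mid\vec X^+)=\I(M:Y\mid\vec X)=0$.
\item If $Y$ and $V_G$ are separable, then $\I(M:Y\mid\vec X^+)\le\I(M:Y\mid\vec X)$ for every mechanism $M$.
\item If $\I(\vec F:V_G)<\I(\vec F:V_G\mid Y)$, then $\I(Y:\vec X^+)>\I(Y:\vec X)$.
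\end{enumerate}
\end{theorem}

Appendix~\ref{apx:proofs} contains the complete proofs of both lemmas and the theorem.

\section{Counterexamples}\label{sec:examples}
This section shows why the literal statement needs repair. It is not used in the proof. All edges have rate $1$ unless we say otherwise. In Examples~\ref{ex:label}--\ref{ex:small} we take $V_A=(G,U_B)$, with one bad variable $U_B=h(Y)\oplus M_B$. Here $h$ is any nonconstant binary function and $M_B$ is a bit with $\Pr(M_B=1)=1/3$.

\begin{example}[The label is not separable]\label{ex:label}
Let $U_1=M_1$ and $U_2=M_2$ be fair bits and let $Y=U_1\oplus U_2$. Let $V_G$ be a dropout copy of $U_2$ with rate $1/2$, and let $G=U_2$. Under either label, both values of $G$ occur and give different laws for $V_G$. So $\vec F$ is equivalent to $U_2$, and
\[
\I(M_1:Y\mid\vec X)=\tfrac12<1=\I(M_1:Y\mid\vec X^+).
\]
\end{example}

\begin{example}[The good proxy is not separable]\label{ex:proxy}
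Let $U_i=M_i$ be fair bits for $i=1,2,3$, and let $Y$ list their dropout copies, each with rate $1/2$. Let $V_G=U_1\oplus U_2\oplus U_3$ and $G=U_3$. The label $(0,0,\phi)$ shows that $\vec F$ is equivalent to $U_3$. Neither $\vec X$ nor $\vec X^+$ alone carries information about $M_1$. Together with $\vec X$, the label reveals $M_1$ when edge $1$ transmits or edges $2$ and $3$ both do. Together with $\vec X^+$, it does so when edge $1$ or edge $2$ transmits. Otherwise $M_1$ remains uniform. Hence
\[
\I(M_1:Y\mid\vec X)=\tfrac58<\tfrac34=\I(M_1:Y\mid\vec X^+).
\]
\end{example}

\begin{example}[One good variable is enough]\label{ex:small}
The literal claim fails even on the graph in Figure~3 of \citet{mazaheri2023}. Let $M$ be a fair bit, $U$ a dropout copy of $M$, and $G$ a dropout copy of $U$, both with rate $1-\varepsilon$. Let $Y=\mathbf 1[Y^{(U)}\ne\phi]$ and $V_G=\mathbf 1[V_G^{(U)}=1]$, where both edges have rate $1/2$. Given $Y=1$, the values $G=0,1,\phi$ give $V_G=1$ the probabilities $0,\frac12,\frac14$. So $\vec F$ is equivalent to $G$.

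Each of the events $V_G=1$ and $G\ne\phi$ reveals $M$. Hence only $\{V_G=0\}$ contributes to the sensitivity of $\vec X$, and only $\{V_G=0,G=\phi\}$ to that of $\vec X^+$. On these events the joint masses, with rows $Y=1,0$ and columns $M=0,1$, are
\[
\frac18\begin{pmatrix}2c&c\\2c+4\varepsilon&c+4\varepsilon\end{pmatrix},
\qquad\text{with } c=1-\varepsilon \text{ and } c=\varepsilon(1-\varepsilon)\text{ respectively.}
\]
The first table, normalized, is within $O(\varepsilon)$ of a positive product law. Mutual information is smooth and minimal there, so $\I(M:Y\mid\vec X)=O(\varepsilon^2)$. The second has total mass of order $\varepsilon$, and its normalization tends to the non-product law $\frac1{14}\left(\begin{smallmatrix}2&1\\6&5\end{smallmatrix}\right)$. So $\I(M:Y\mid\vec X^+)=\Theta(\varepsilon)$, which is larger for small $\varepsilon>0$.
\end{example}

In Examples~\ref{ex:label} and~\ref{ex:small}, the support of $V_A$ is the same under every label, so the failure occurs for every choice of isolation functions. When the supports differ, the choice matters.

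\begin{example}[A careless extension]\label{ex:support}
Let $M_G=U_G=Y$ be a fair bit, and let $V_G$ and $G$ be dropout copies of $U_G$ with rate $1/2$. Let $M_B$ be a fair bit, $U_B=Y+M_B\in\{0,1,2\}$ and $V_A=(G,U_B)$. Given $Y=y$ we have $V_A\indep V_G$, so the almost surely constant function $F_y=\mathbf 1[U_B-y\in\{0,1\}]$ satisfies Definition~\ref{def:iso}. But $(F_0,F_1)$ is equivalent to $U_B$. With this choice,
\[
\I(M_B:Y\mid\vec X)=0<\tfrac14=\Pr(V_G=\phi,\,U_B=1)=\I(M_B:Y\mid\vec X^+).
\]
\end{example}

\section{Discussion}
Comparing channels spares us from evaluating the context sensitivity, which is delicate because nulls propagate along paths. In fact, the formula in Lemma~7 of \citet{mazaheri2023} can fail even when every vertex is separable. For a constant input it reads $\I(M:Y)=\alpha_{M,U}\,\alpha_{U,Y}\,\Ent(U)$. If $M$ is a fair bit, $U$ is its dropout copy with rate $1/2$, and $Y=U$, the two sides are $1/2$ and $3/4$. Theorem~\ref{thm:main} shows that the monotonicity drawn from this formula is nevertheless correct.

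\paragraph{Relaxation of Assumptions}
The hypothesis of Theorem~\ref{thm:main}(b) formalizes two steps of the original paper. The proof of its Lemma~7 takes $Y$ to determine a value transmitted to it, and its Section~4.1 and Lemma~2 do the same for proxies. Examples~\ref{ex:label} and~\ref{ex:proxy} show that neither half of the hypothesis can be deleted, although particular models may satisfy the inequality without it. The hidden variables and mechanisms need not be separable. Parts (a) and (c) need no separability of $Y$ or $V_G$, and no part needs faithfulness.

\appendix
\section{Deferred Proofs}\label{apx:proofs}

\subsection{Proof of Lemma~\ref{lem:select}}
\begin{proof}
All probabilities in this proof are conditional on $Y=y$. Put $\pi=\Pr(V_G\in\cdot\mid V_A)$. By (P1), $\pi=\Pr(V_G\in\cdot\mid\vec G)$.

(a) The constraint in Definition~\ref{def:iso} says that $V_G\indep V_A\mid F_y$, that is, $\pi$ is a function of $F_y$. So $\pi$ is feasible, and every feasible $F_y$ has entropy $\Ent(\pi)+\Ent(F_y\mid\pi)$. The minimizers are therefore the functions equivalent to $\pi$.

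(b) By (P3), $\pi$ is the product of the laws $\pi_i=\Pr(V_G^{(U_i)}\in\cdot\mid G_i)$, so it is equivalent to their list. If $U_i$ is constant or $\alpha_{U_i,V_G}=0$, then $\pi_i$ is constant. Let $S_y$ consist of the other indices. For $i\in S_y$, dividing the non-null masses of $\pi_i$ by $\alpha_{U_i,V_G}$ recovers the law of $U_i$ given $G_i$. For $G_i=g\ne\phi$, that law is the point mass at $g$. For $G_i=\phi$, it is the point mass at $\phi$ if $\alpha_{U_i,V_A}=1$, and otherwise it charges all of the two or more values of $U_i$. These laws are distinct, so $\pi_i$ is equivalent to $G_i$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:degrade}}
\begin{proof}
Let $(M,U,V,G)$ be the branch of $M$. If $(v,f)$ determines $U$, then $K_{v,f}$ ignores its input by (P2), and we are done. By Lemma~\ref{lem:select}(b) and (P3), entries from other branches can be dropped from the conditioning in both channels. So the channels are equal if $G$ is not selected.

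In the remaining case $G$ is selected and $V=G=\phi$, since a non-null entry would reveal $U$. By Bayes' rule, both channels come from the law of $(M,U)$ given $y$, by rescaling the event $\{U\ne\phi\}$ and normalizing. The factor is $q=1-\alpha_{U,V_G}$ for $K_v$ and $q'=q(1-\alpha_{U,V_A})\le q$ for $K_{v,f}$. If $U$ is never null, rescaling does nothing. Otherwise $U$ has one parent and is null exactly when its input is.

\emph{Suppose $M\to U\to Y$.} Given $y$, the event $\{U\ne\phi\}$ is independent of $M$. Indeed, it is certain if $Y^{(U)}\ne\phi$. For the other labels, note that $\{U\ne\phi\}$ and $\{Y^{(U)}=\phi\}$ depend only on coins, which are independent of the root $M$. So rescaling does not change the law of $M$, and the channels are equal.

\emph{Suppose $Y\to U\to M$.} Put $a=\alpha_{Y,U}$, so that $aq'>0$ because $U$ is undetermined. After rescaling by $q$, the variable $U$ is a dropout copy of $\mathcal T_U(y)$ with rate $t(q)=aq/(aq+1-a)$, and $t(q')\le t(q)$. A null $U$ produces the fixed output $M=\mathcal T_M(\phi)$. Resetting the output of $K_v$ to this value with probability $1-t(q')/t(q)$ therefore gives $K_{v,f}$.
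\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
(a) Since $\vec F$ is a function of $\vec G$, a bad $M$ is independent of $(Y,V_G,\vec F)$ by (P1).

(b) By (a), we may assume that $M$ is good. Let $p_v$ and $p_{v,f}$ be the laws of $Y$ given $v$ and given $(v,f)$. Lemma~\ref{lem:degrade} with data processing, followed by concavity, gives
\[
\sum_f\Pr(f\mid v)\,J(p_{v,f},K_{v,f})
\;\le\;\sum_f\Pr(f\mid v)\,J(p_{v,f},K_v)
\;\le\;J(p_v,K_v).
\]
Averaged over $v$, the left side is $\I(M:Y\mid\vec X^+)$ and the right side is $\I(M:Y\mid\vec X)$.

(c) Expanding $\I(\vec F:(Y,V_G))$ by the chain rule in both orders gives
\[
\I(Y:\vec X^+)-\I(Y:\vec X)=\I(\vec F:Y\mid V_G)
=\I(\vec F:Y)+\I(\vec F:V_G\mid Y)-\I(\vec F:V_G)>0.\qedhere
\]
\end{proof}

\end{document}
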